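# Randomized QLP: Removing Gaps and Dimension from Singular Value Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Stewart's QLP decomposition approximates the SVD with two QR factorizations. Its diagonal entries, the L-values, have been observed since 1999 to track the singular values, but existing analyses need a spectral gap or lose powers of the dimension. We determine when tracking holds for every matrix.

With column pivoting it fails: QLP can miss a gap of size $e^{\Omega(n)}$, and so can any fixed number of pivoted factorizations. With a random start and no pivoting it holds. For a complex Gaussian start, the L-values sum in expectation to at least $\pi/4$ of the nuclear norm, and $\pi/4$ is optimal. We find the optimal constant for every Schatten exponent $p$ and every number $q\ge2$ of factorizations. For both real and complex starts, a dimension-free constant exists exactly when $p<2q-2$, and each L-value is typically within the sharp factor $O(n^{1/(2q)})$ of its singular value. The triangular factor converges to the singular value matrix at the optimal rate $O(1/q)$ in relative Frobenius norm, with an absolute constant. The same upper bound follows for the unshifted QR algorithm on positive definite matrices.

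## 1 Introduction

A QR factorization is much cheaper than an SVD, but its diagonal is a crude guide to the singular values. Stewart [1999] proposed factoring the transposed triangular factor once more. In his experiments the new diagonal followed the whole spectrum closely. Becker et al. [2017] saw similar behavior when pivoting was replaced by a random rotation. Whether the L-values track the singular values of *every* matrix has, to our knowledge, remained open for both versions.

The usual explanation is that the second QR performs a power step, which separates singular values across a gap [Huckaby and Chan, 2003]. This says little about a spectrum without gaps. Standard gap-free estimates for power iteration take about $\log n$ steps to remove the dimension [Halko et al., 2011], while QLP takes two.

Our starting point comes from optimization. Orth-Dion [Nakamori et al., 2026] follows one power step with a QR of the right factor. Its authors observe that this makes the update feasible for the spectral-norm ball, so the update falls short of the optimum by a nonnegative defect. They control that defect under a spectral gap, using contraction on average across iterations. Their step is an unpivoted QLP step, and at full rank their defect is the sum of the singular values minus the sum of the L-values. This suggests studying the L-values collectively, through defects that can be summed over the spectrum and amortized over iterations. With a random start, these sums can be bounded without any gap.

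**Contributions.** We (i) prove that pivoted QLP is not rank revealing, for any fixed number of factorizations (Theorem 3.1); (ii) locate each randomized L-value and find its worst-case distortion (Theorem 5.2); (iii) prove a convergence rate free of gaps, conditioning and dimension (Theorem 5.3); and (iv) determine which Schatten norms the L-values capture, with exact constants for a complex start (Theorem 5.4).

## 2 Background: Geometry of the Second QR

**Notation.** Let $\mathbb F=\mathbb R$ with $\beta=1$, or $\mathbb F=\mathbb C$ with $\beta=2$. Gaussian matrices have independent standard entries in $\mathbb F$, with $\mathbb E|g|^2=1$. The matrix $A\in\mathbb F^{n\times n}$ has singular values $\sigma_1\ge\dots\ge\sigma_n>0$, and $\Sigma=\operatorname{diag}(\sigma_i)$. Triangular factors have nonnegative diagonals, and $\operatorname{orth}$ returns the unitary QR factor. The letter $C$ denotes absolute constants. Arithmetic is exact.

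**The two algorithms.** Both repeat one operation.

> **Algorithm 1: QLP with $q$ factorizations**
>
> 1. *Pivoted:* $B_0\leftarrow A$. *Randomized:* $B_0\leftarrow A\operatorname{orth}(G)$, with $G$ Gaussian.
> 2. For $t=1,\dots,q$, factor $B_{t-1}\Pi_t=Q_tR_t$ and set $B_t\leftarrow R_t^*$.
>    *Pivoted:* each stage selects a remaining column of largest residual norm. *Randomized:* $\Pi_t=I$.
> 3. Return the L-values $\ell_k=\ell_k^{(q)}=(R_q)_{kk}$.

Stewart's decomposition is the pivoted version with $q=2$.

**Value and defect.** Accumulating the unitary factors writes $A$ as $XR_qY^*$ or $XR_q^*Y^*$. The matrix $\hat D=XY^*$ is unitary, and
$$\langle A,\hat D\rangle:=\operatorname{Re}\operatorname{tr}(A^*\hat D)=\sum_k\ell_k\le\|A\|_* .\tag{1}$$
For $q=2$ without pivoting, $\hat D$ is the full-rank Orth-Dion update. The $\ell_k$ are the eigenvalues of $R_q$, so Weyl's inequality gives $\sum\ell_k^p\le\sum\sigma_k^p$ for every $p>0$.

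**One-step decomposition.** For the randomized algorithm, unitary invariance lets us take $A=\Sigma$. With $V_t=\operatorname{orth}(\Sigma^tG)$, induction gives $\Sigma V_{t-1}=V_tR_t$. Let $r_k(t)$ be the $k$th diagonal entry of the triangular factor of $\Sigma^tG$. Then
$$\ell_k^{(q)}=\frac{r_k(q)}{r_k(q-1)},\qquad \prod_{i\le k}r_i(t)^2=\det(G_k^*\Sigma^{2t}G_k),\tag{2}$$
where $G_k$ consists of the first $k$ columns of $G$.

For $q\ge2$, the thin SVD gives the same formula for a matrix of any shape and rank $n$. Its remaining L-values vanish almost surely, so our bounds on the randomized L-values cover such matrices too.

## 3 The Exponential Failure of Pivoting

One pivoted QR can overestimate the smallest singular value exponentially [Kahan, 1966]. Further factorizations do not remove this behavior.

**Theorem 3.1 (Invisible gap).** *Let $q\ge2$ and $n\ge128q^3$. There is a real invertible matrix of order $n+1$ whose two smallest singular values have ratio*
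$$\exp\!\Big(\frac{n}{32q^2}-4q\Big),$$
*and all of whose pivoted L-values $\ell_k^{(q)}$ are at least the larger of the two. This holds however ties are broken.*

The last diagonal entry of a pivoted triangular factor of order $n$ is at most $2^{n-1}\sigma_n$ [Higham, 2002, Ch. 8]. The worst overestimate of $\sigma_n$ by Stewart's algorithm is therefore $e^{\Theta(n)}$. Pivoting also fails in the aggregate.

**Proposition 3.2 (Lost nuclear norm).** *For infinitely many $n$, some nonzero real matrix of order $n$ has pivoted L-values with $\sum_k\ell_k^{(2)}\le4n^{-1/6}\|A\|_*$.*

**Geometric interpretation.** The L-values multiply to $|\det A|$, so a tiny singular value must affect them somewhere. In Theorem 3.1 it lowers a long run of pivots by a small factor each. No column is weak enough to be postponed, and each factorization only moves the run further down the diagonal. Both proofs are in Appendix A.

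## 4 Randomized QLP: Correcting the Start

For $\lambda\in(0,\infty)^n$ and $1\le k\le n$, put
$$W=G_k^*\operatorname{diag}(\lambda)G_k,\qquad T_k(\lambda)=\frac1{(W^{-1})_{kk}\,\|y\|^2},\qquad d(t)=\sum_i\frac{\lambda_i}{\lambda_i+t},$$
where $y\in\mathbb F^k$ is an independent Gaussian vector. We use the same $G$ and $y$ for every $\lambda$. Then (2) becomes
$$\ell_k^2=T_k(\sigma^{2q})\big/T_k(\sigma^{2q-2}).\tag{3}$$
The factor $\|y\|^2$ cancels in (3), but it gives the numerator and denominator tractable laws.

**Lemma 4.1 (Slope of the density).** *The density $f$ of $\log T_k(\lambda)$ is positive and locally Lipschitz, and for almost every $u$,*
$$\tfrac\beta2\big(d(e^u)-k\big)\le(\log f)'(u)\le\tfrac\beta2\big(d(e^u)-k+1\big).$$

**Lemma 4.2 (Noisy sorting).** *Let $\mathbb F=\mathbb C$, and let $\xi_i$ be independent with $\Pr(\xi_i>t)=1/(1+t)$. Then $T_k(\lambda)$ has the law of the $k$th largest of $\lambda_1\xi_1,\dots,\lambda_n\xi_n$.*

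Lemma 4.2 restates a formula of Gao et al. [1998] for signal-to-interference ratios. Appendix B derives both lemmas from one calculation.

**Consequence.** Summing over $k$ undoes the sorting. For $\mathbb F=\mathbb C$ and $0<x<1$,
$$\mathbb E\sum_kT_k(\lambda)^x=m(x)\sum_i\lambda_i^x,\qquad m(x):=\mathbb E\xi_1^x=\frac{\pi x}{\sin\pi x}.\tag{4}$$
The factor $m(x)$ involves neither the dimension nor the spacing of the $\lambda_i$.

## 5 Convergence Theory

This section concerns the randomized algorithm, over either field unless stated otherwise.

### 5.1 A Self-Consistent Scale

Let $\tau_k(\lambda)$ be the unique positive solution of $d(\tau)=k-\frac12$. Define the deterministic prediction
$$\bar\ell_k^{\,2}=\tau_k(\sigma^{2q})\big/\tau_k(\sigma^{2q-2}).$$

**Lemma 5.1 (Concentration).** *For all $\lambda$, $k$ and $u\ge0$, $\Pr(|\log(T_k/\tau_k)|>u)\le18e^{-u/2}$.*

**Theorem 5.2 (Individual L-values).** *For all $A$, $k$, $q\ge1$ and $u\ge0$,*
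$$\Pr\big(|\log(\ell_k/\bar\ell_k)|>u\big)\le36e^{-u/2},\qquad \frac1{3n^{1/(2q)}}\le\frac{\bar\ell_k}{\sigma_k}\le3n^{1/(2q)}.$$
*The exponent $1/(2q)$ cannot be reduced.*

The second QR thus lowers the worst distortion from $n^{1/2}$ to $n^{1/4}$. The proofs are in Appendix C.

### 5.2 Amortized Defect

The volume defect $D_k(t)=\sum_{i\le k}\log(\sigma_i/\ell_i^{(t)})$ is nonnegative and nonincreasing in $t$. Without a gap it has no uniform contraction factor. We instead bound a weighted sum of these defects over the second half of the run (Appendix D).

**Theorem 5.3 (Dimension-free rate).** *For all $A$, $p>0$ and $q\ge2$,*
$$\mathbb E\Big[\sum_k\big(\sigma_k^{p/2}-\ell_k^{p/2}\big)^2+\sum_k\big(\sigma_k^p-\ell_k^p\big)\Big]\le\frac{Cp^2}{q^2}\sum_k\sigma_k^p.\tag{5}$$
*Both sums on the left are nonnegative. For $p=2$ the bound reads*
$$\mathbb E\|R_q-\Sigma\|_F^2\le C\|A\|_F^2/q^2 .$$

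### 5.3 Main Theorem

Let $\kappa^{\mathbb F}_{p,q}$ be the infimum of $\mathbb E\sum_k\ell_k^p\big/\sum_k\sigma_k^p$ over all $n$ and all $A$.

**Theorem 5.4 (Optimal tracking constants).** *Let $q\ge2$ and $p>0$. Put*
$$c_{p,q}=\frac{m\big(\frac p{2q}\big)^q}{m\big(\frac p{2q-2}\big)^{q-1}}\quad\text{if }p<2q-2,\qquad c_{p,q}=0\quad\text{otherwise.}$$
*Then $\kappa^{\mathbb C}_{p,q}=c_{p,q}$. Moreover $\kappa^{\mathbb R}_{p,q}\le c_{p,q}$, and $\kappa^{\mathbb R}_{p,q}>0$ if and only if $p<2q-2$.*

In particular, two factorizations from a complex start give
$$\frac\pi4\|A\|_*\le\mathbb E\sum_k\ell_k\le\|A\|_*$$
for every real or complex $A$. Three give the constant $8\pi/27\approx0.93$. For fixed $p$ we have $1-c_{p,q}\sim\pi^2p^2/(24q^2)$, so the rate in Theorem 5.3 is optimal over both fields. Appendix E contains the proof.

## 6 Analysis and Discussion

For two factorizations, the worst cases compare as follows.

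| | Pivoted | Real random start | Complex random start |
|---|---|---|---|
| Distortion of one L-value (typical, if random) | $e^{\Omega(n)}$ | $\Theta(n^{1/4})$ | $\Theta(n^{1/4})$ |
| Fraction of $\lVert A\rVert_*$ on the diagonal (expected, if random) | $O(n^{-1/6})$ | $\Theta(1)$ | $\pi/4$ |

**Orthogonal Procrustes.** By (1) and (5), $O(\varepsilon^{-1/2})$ QR factorizations produce a unitary $\hat D$ with $\mathbb E\langle A,\hat D\rangle\ge(1-\varepsilon)\|A\|_*$. The count does not depend on $A$ or its size. Rational iterations for the polar factor are much faster in $\varepsilon$, but their cost grows, slowly, with the spread of the singular values they must resolve [Nakatsukasa and Freund, 2016].

**The unshifted QR algorithm.** The rate carries over to eigenvalues.

**Corollary 6.1.** *Let $H$ be positive definite, and let $\Lambda$ be the diagonal matrix of its eigenvalues in decreasing order. Let $H_s$ result from $s\ge1$ unshifted QR steps on $V^*HV$, with $V$ Haar distributed. Then $\mathbb E\|H_s-\Lambda\|_F^2\le C\|H\|_F^2/s^2$.*

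*Proof.* We may take $H=\Sigma^2$ and $V=V_0$. Then $H_s=V_{2s}^*\Sigma^2V_{2s}=R_q^*R_q$ with $q=2s+1$, so $(H_s)_{kk}\ge\ell_k^2$. Hence
$$\|H_s-\Lambda\|_F^2=2\sum_k\sigma_k^2\big(\sigma_k^2-(H_s)_{kk}\big)\le2\sum_k\sigma_k^2(\sigma_k^2-\ell_k^2).$$
The right side is the bracket in (5) with $p=4$. ∎

## 7 Related Work

**Deterministic QLP.** Mathias and Stewart [1993] and Chandrasekaran and Ipsen [1995] analyze repeated QR factorization of a triangular matrix. Huckaby and Chan [2003] apply such estimates to QLP and bound the singular values of diagonal blocks in terms of a gap. Theorem 3.1 shows that even an exponentially large gap may go undetected. Its construction uses weighted Helmert matrices [Lancaster, 1965].

**Randomized triangular factorizations.** Demmel et al. [2007] introduced QR after a Haar rotation as a rank-revealing method, and Gopal and Martinsson [2018] added power steps. Wu and Xiang [2018] and Kaloorazi and Chen [2021] analyze randomized QLP variants, with bounds involving singular value ratios and dimension-dependent factors. Gap-free bounds for subspace iteration [Halko et al., 2011; Musco and Musco, 2015] use a number of steps logarithmic in the dimension. Bakshi and Narayanan [2023] remove this logarithm for rank-one approximation in Schatten norms. Our bounds concern the full diagonal itself.

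**Effective dimension.** Equations of the form $d(\tau)=k$ describe Lyapunov spectra in the large-dimension limit [Newman, 1986] and Gaussian sketches at large stable rank [Dereziński et al., 2020]. Lemma 5.1 holds for every spectrum and dimension. The exact complex law is due to Gao et al. [1998].

## 8 Conclusion

Whether L-values track singular values in the worst case depends on how QLP starts. Pivoting can hide an exponentially large gap and lose almost all of the nuclear norm. A random start gives guarantees for every matrix, with sharp exponents and, in complex arithmetic, sharp constants.

**Limitations.** We do not determine $\kappa^{\mathbb R}_{p,q}$ when it is positive, and our lower bound on it is small. In particular, we do not know whether $\pi/4$ holds for a real start. We do not claim that the dependence on $q$ in Theorem 3.1 is optimal. Rounding errors are not analyzed, and we report no experiments.

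# Appendix

## A Proofs for Pivoted QLP

### A.1 Proof of Theorem 3.1

In this proof coordinates are indexed by $0,\dots,n$, and $\sigma_0$ denotes the smallest singular value.

**Step 1 (An invariant family).** For a positive vector $w$, put
$$S_j=\sum_{i\le j}w_i^2,\qquad \pi_j=\frac{w_j^2}{S_j},\qquad z_j=\frac{(w_0,\dots,w_j,0,\dots,0)}{\sqrt{S_j}},\qquad v_j=\sqrt{1-\pi_j}\,e_j-\sqrt{\pi_j}\,z_{j-1}.$$
The vectors $v_1,\dots,v_j$ form an orthonormal basis of
$$E_j(w)=\operatorname{span}(e_0,\dots,e_j)\cap w^\perp .$$
Its orthogonal complement has the orthonormal basis $z_j,e_{j+1},\dots,e_n$.

Let $\Sigma=\operatorname{diag}(\sigma_0,\dots,\sigma_n)$, and use primes for quantities built from $w'=\Sigma^{-1}w$. Then $\Sigma E_j(w)=E_j(w')$. So Gram–Schmidt turns $\Sigma v_1,\dots,\Sigma v_j$ into $v_1',\dots,v_j'$, up to signs, which play no role.

For $x=\zeta z_{j-1}+\sum_{i\ge j}x_ie_i$, projecting $\Sigma x$ onto $z'_{j-1},e_j,\dots,e_n$ gives
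$$\operatorname{dist}\big(\Sigma x,E_{j-1}(w')\big)^2=\zeta^2h_{j-1}^2+\sum_{i\ge j}\sigma_i^2x_i^2,\qquad h_{j-1}^2=\frac{S_{j-1}}{S'_{j-1}}.\tag{6}$$

**Step 2 (Parameters).** Set
$$a=\frac1{16q},\qquad b=\frac1{16q^2},\qquad J=\frac4b,\qquad n_*=n-qJ\ge \frac n2 .$$
For $i\ge1$ let $\sigma_i^2=e^{-bi}$ and $w_i^2=e^{ai}$. Let $\sigma_0^2=e^{-2bn_*}$ and $w_0^2=2/a$. The matrix is
$$A=\Sigma\,[v_1,\dots,v_n,z_n].$$
It has $\sigma_n/\sigma_0=e^{b(n-2qJ)/2}=\exp(n/(32q^2)-4q)\ge1$.

Consider the weights $w^{(t)}=\Sigma^{-t}w$ for $0\le t\le q$, and write $c=a+tb\in[a,2a]$. Then $(w^{(t)}_i)^2=e^{ci}$ for $i\ge1$, and
$$\frac1{1-e^{-c}}\le\frac2a\le(w_0^{(t)})^2\le\frac2ae^{cn_*}.$$
Summing geometric series gives, for $i\ge1$,
$$\pi_i\le1-e^{-c}\le2a,\qquad S_i\ge\frac{e^{ci}}{2a},\qquad\text{and}\qquad S_i\le\frac4ae^{ci}\ \text{ if }i\ge n_*.\tag{7}$$

For $t<q$ and $1\le j\le n$ we also have $h_{j-1}^2\le2\sigma_j^2$. Indeed, $h_{j-1}^2$ is at most the larger of $\sigma_0^2$ and $\sum_{1\le i<j}e^{ci}\big/\sum_{1\le i<j}e^{(c+b)i}$, the latter being absent when $j=1$. Extending both sums to $i=-\infty$ increases this ratio to
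$$\sigma_j^2\,\frac{e^{c+b}-1}{e^c-1}\le\sigma_j^2\Big(1+\frac{e^cb}c\Big)\le2\sigma_j^2 .$$

**Step 3 (Induction hypothesis).** We claim that for $0\le t\le q$ we have $B_t=O_t\Sigma V_t$, where $O_t,V_t$ are orthogonal and the first $N=n-tJ$ columns of $V_t$ are the vectors $v_j$ of $w^{(t)}$. This holds for $t=0$.

The factor $O_t$ affects neither the pivots nor the triangular factor. If $\Sigma V_t\Pi=V_{t+1}R_{t+1}$, then $B_{t+1}=(V_t\Pi)^\top\Sigma V_{t+1}$. By Step 1, it suffices to show that column $j$ is the unique pivot at each stage $j\le N-J$.

Suppose the earlier stages chose columns $1,\dots,j-1$. For a remaining column $x$ of $V_t$, put
$$\alpha(x)=(x^\top z_{j-1})^2,\qquad \mathcal E(x)=\sum_{i>j}x_i^2\big(1-e^{-b(i-j)}\big),\qquad\eta=1-\frac{h_{j-1}^2}{\sigma_j^2}\in[-1,1].$$
By (6), its squared residual is $\sigma_j^2(1-\eta\alpha(x)-\mathcal E(x))$. For $x=v_j$ this equals $\sigma_j^2(1-\eta\pi_j)$. It is therefore enough to prove, for every other remaining column, that
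$$\mathcal E(x)>|\alpha(x)-\pi_j|.\tag{8}$$

**Step 4 (Columns $v_l$ with $j<l\le N$).** Here $\alpha(v_l)=\pi_lS_{j-1}/S_{l-1}\le2a$. By (7), consecutive values have ratio
$$\alpha(v_{l+1})/\alpha(v_l)=e^cS_{l-1}/S_{l+1}\in[e^{-c},e^c],$$
so they differ by at most $4a^2$. Since $\alpha(v_j)=\pi_j$,
$$|\alpha(v_l)-\pi_j|\le\min\{2a,\,4a^2(l-j)\}.$$
Since $b=16a^2$ and $2a\le1/16$, coordinate $l$ alone gives
$$\mathcal E(v_l)\ge(1-2a)\big(1-e^{-b(l-j)}\big)\ge\tfrac{15}{32}\min\{1,\,16a^2(l-j)\}.$$
This proves (8).

**Step 5 (Later columns).** These are unit vectors in $\operatorname{span}(z_N,e_{N+1},\dots,e_n)$. By (7), their squared mass on coordinates $i\le N-J/2$ is at most
$$S_{N-J/2}/S_N\le8e^{-aJ/2}=8e^{-2q}<0.15 .$$
Hence $\alpha(x)<0.15$. All other coordinates satisfy $b(i-j)\ge2$, so $\mathcal E(x)\ge0.85(1-e^{-2})>0.7$. This proves (8) and completes the induction.

**Step 6 (Trailing block).** In the $q$th factorization the first $n_*$ pivots occur in their natural order. By (6), the trailing block of $R_q$ has singular values $h_{n_*},\sigma_{n_*+1},\dots,\sigma_n$. Applying (7) at $t=q-1$ and $t=q$ gives
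$$h_{n_*}^2\ge e^{-bn_*}/8=\sigma_n^2e^{4q}/8\ge\sigma_n^2 .$$
The last diagonal entry of $R_q$ is therefore at least $\sigma_n$. Pivoting makes the diagonal nonincreasing, so all diagonal entries are at least $\sigma_n$. ∎

### A.2 Proof of Proposition 3.2

For an integer $s\ge1$, take
$$A=\big[\,I_s\quad (2\sqrt s)^{-1}\mathbf 1_s\mathbf 1_{4s^3}^\top\,\big],$$
padded with zero rows to order $n=s+4s^3$. The columns of the second block have norm $1/2$. The identity columns are therefore chosen first, and $R_1=A$.

The nonzero rows of $A$ have Gram matrix $I+s^2\mathbf 1\mathbf 1^\top$, which is invariant under permutations. Hence
$$\ell_k^2=\frac{1+ks^2}{1+(k-1)s^2}\qquad(k\le s),$$
and the other L-values vanish. Thus $\ell_1\le\sqrt2s$ and $\ell_k\le\sqrt2$ for $k\ge2$, so $\sum\ell_k\le3s$. Meanwhile $\|A\|_*\ge\sigma_1\ge s^{3/2}$. The ratio is at most $3s^{-1/2}\le4n^{-1/6}$. ∎

## B Proofs of Lemmas 4.1 and 4.2

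**Step 1 (Density).** The law of $W$ is invariant under unitary conjugation, so
$$T_k\overset{d}=\frac1{y^*W^{-1}y}=\min_{a\ne0}\frac{a^*Wa}{|y^*a|^2}.\tag{9}$$
Substitute $y=W^{1/2}z$, with Jacobian $(\det W)^{\beta/2}$. Use the same invariance to rotate $z$ to $\sqrt s\,e_1$. The density of $1/T_k$ at $s$ is then
$$\gamma\,s^{\beta k/2-1}\,\mathbb E\big[(\det W)^{\beta/2}e^{-\beta sW_{11}/2}\big],\qquad\gamma=\frac{(\beta/2)^{\beta k/2}}{\Gamma(\beta k/2)}.$$
Since $W_{11}=\sum_i\lambda_i|G_{i1}|^2$, the exponential can be absorbed into the law of the first column. The density becomes
$$\gamma\,s^{\beta k/2-1}\prod_i(1+s\lambda_i)^{-\beta/2}\,M(s),\qquad M(s)=\mathbb E_s(\det W)^{\beta/2},\tag{10}$$
where under $\mathbb E_s$ the entry $G_{i1}$ has variance $1/(1+s\lambda_i)$.

**Step 2 (Lemma 4.1).** With the other columns fixed, $(\det W)^{1/2}$ is a seminorm of the first column. So $(\det W)^{\beta/2}$ is convex and homogeneous of degree $\beta$ in that column. The expectation of a convex function of a centered Gaussian vector increases with the covariance.

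The variances $1/(1+s\lambda_i)$ decrease in $s$, while $s/(1+s\lambda_i)$ increases. Thus $M(s)$ is nonincreasing and $s^{\beta/2}M(s)$ is nondecreasing. The density $f(u)$ is $s$ times (10), evaluated at $s=e^{-u}$. Logarithmic differentiation gives the lemma. ∎

**Step 3 (Lemma 4.2).** For $\beta=2$, the Cauchy–Binet formula and independence of the entries give
$$M(s)=(k-1)!\sum_{|I|=k}\Big(\prod_{j\in I}\lambda_j\Big)\sum_{i\in I}\frac1{1+s\lambda_i}.$$
With $F_i(s)=s\lambda_i/(1+s\lambda_i)$, expression (10) equals
$$\sum_{|I|=k}\ \sum_{i\in I}F_i'(s)\prod_{j\in I\setminus\{i\}}F_j(s)\prod_{j\notin I}\big(1-F_j(s)\big).$$
This is the density of the $k$th smallest of independent variables with distribution functions $F_i$. The variable $1/(\lambda_i\xi_i)$ has distribution function $F_i$. ∎

## C The Self-Consistent Scale

### C.1 Proof of Lemma 5.1

Order $\lambda$ decreasingly and write $\tau=\tau_k$. We first show that $\Pr(T_k>K\tau)\le9K^{-1/2}$.

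**Step 1 (Steep case).** Suppose $d(16\tau)\le k-2$. By Lemma 4.1, $f(u+v)\le e^{-v/2}f(u)$ for $u\ge\log(16\tau)$ and $v\ge0$. Integrating over $u$ gives $\Pr(T_k>K\tau)\le4K^{-1/2}$.

**Step 2 (Flat case).** Suppose $d(16\tau)>k-2$, and put $t=8\tau$. We have
$$k-d(t)=\sum_{i\le k}\frac t{\lambda_i+t}-\sum_{i>k}\frac{\lambda_i}{\lambda_i+t}.\tag{11}$$
If $\lambda_k\ge t$, the first sum is at least four times its value at $\tau$, and the second is at most its value at $\tau$. Then $k-d(t)\ge2$, a contradiction. So $\lambda_k<t$, and
$$\frac32>d(t)-d(2t)\ge\sum_{i\ge k}\frac{\lambda_it}{(\lambda_i+t)(\lambda_i+2t)}\ge\frac1{6t}\sum_{i\ge k}\lambda_i .$$
Hence $\sum_{i\ge k}\lambda_i\le72\tau$.

In (9), choose a unit vector $a$ that depends only on the first $k-1$ rows of $G_k$ and is annihilated by them. This shows that $T_k$ is stochastically dominated by $\sum_{i\ge k}\lambda_i|g_i|^2/|g_0|^2$, with independent standard Gaussians $g_i$. Since $\Pr(|g_0|^2<\varepsilon)\le\sqrt\varepsilon$, Jensen's inequality gives $\Pr(T_k>K\tau)\le\sqrt{72/K}$.

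**Step 3 (Duality).** The minimum in (9) exceeds $t$ exactly when the form $Z=\operatorname{diag}(\lambda,-t)$ is positive definite on the range $E$ of $\binom{G_k}{y^*}$. This is a uniformly random $k$-plane in $\mathbb F^{n+1}$.

Almost surely, $E\oplus Z^{-1}E^\perp$ is a $Z$-orthogonal decomposition of $\mathbb F^{n+1}$. The form $Z$ has exactly one negative eigenvalue. So $Z$ is positive definite on $E$ exactly when $Z^{-1}$ is not positive definite on $E^\perp$. Together with the definition of $\tau_k$, this gives
$$\frac1{T_k(\lambda)}\overset d=T_{n+1-k}(1/\lambda),\qquad\frac1{\tau_k(\lambda)}=\tau_{n+1-k}(1/\lambda).\tag{12}$$
The lower tail now follows from the upper tail. ∎

### C.2 Proof of Theorem 5.2

The probability bound follows from (3) and two applications of Lemma 5.1.

**Step 1 (Reduction).** Scale so that $\sigma_k=1$. Put $\mu_i=\sigma_i^2$, $\tau=\tau_k(\mu^{q-1})$ and $\theta=n^{-1/q}/8$. We show that $\tau_k(\mu^q)\ge\theta\tau$. This gives the lower bound on $\bar\ell_k$, and (12) then gives the upper bound.

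Let $H,P$ be the first and second sums in (11) for $(\lambda,t)=(\mu^{q-1},\tau)$. Let $H',P'$ be the same sums for $(\mu^q,\theta\tau)$. We know $H=P+\frac12$ and need $H'\le P'+\frac12$.

**Step 2 (Termwise comparison).** Put $\eta=\theta(1+\tau)/(1+\theta\tau)<1$. For $i\le k$ we have $\mu_i\ge1$, so
$$\frac{\theta\tau}{\mu_i^q+\theta\tau}\le\frac{\theta\tau}{\mu_i^{q-1}+\theta\tau}\le\eta\,\frac\tau{\mu_i^{q-1}+\tau}.$$
Thus $H'\le\eta H$.

A term of $P$ has the form $v/(1+v)$ with $v=\mu_i^{q-1}/\tau$. Passing to $P'$ multiplies $v$ by $\mu_i/\theta$. By concavity, the term keeps at least a fraction $\eta$ of its value when $\mu_i\ge\theta\eta$. Let $P_0$ be the sum of the other terms of $P$. Then
$$H'\le P'+\eta P_0+\eta/2 .$$
Since $\eta/(1-\eta)=\theta(1+\tau)/(1-\theta)$, it suffices to show $\theta(1+\tau)P_0\le(1-\theta)/2$.

**Step 3 (Small singular values).** We have $P_0\le n(\theta\eta)^{q-1}/\tau$. There are two cases.

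- If $\tau\ge1$, then $\theta(1+\tau)P_0\le2n\theta^q\le\frac14$.
- If $\tau\le1$, then $\eta\le2\theta$, and also $P_0\le H\le n\tau$. Multiplying the two bounds on $P_0$ gives $P_0\le n(\sqrt2\theta)^{q-1}$. Hence $\theta(1+\tau)P_0\le\sqrt2\,n(\sqrt2\theta)^q\le\frac14$.

**Step 4 (Sharpness).** For $\sigma=(1,\varepsilon,\dots,\varepsilon)$, equation (2) gives
$$\ell_1^2=\frac{|g_1|^2+\varepsilon^{2q}\chi}{|g_1|^2+\varepsilon^{2q-2}\chi},\qquad\chi=\sum_{i=2}^n|g_i|^2 .\tag{13}$$
With $\varepsilon=n^{-1/(2q)}$ and $n\to\infty$, the ratio $\ell_1^2/\varepsilon^2$ converges in law to $1+|g_1|^2$. ∎

## D Proof of Theorem 5.3

For decreasing $\lambda$, define
$$\Phi_k(\lambda)=\sum_{i\le k}\mathbb E\log T_i(\lambda),\qquad\Xi_k(\lambda)=\Phi_k(\lambda)-\sum_{i\le k}\log\lambda_i .$$
We have $\Phi_k=\mathbb E\log\det W-\mathbb E\log|\det G'|^2$, with $G'$ a $k\times k$ Gaussian matrix. Keeping one term of the Cauchy–Binet expansion shows that $\Xi_k\ge0$.

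**Step 1 (Adding one row).** We claim that for every $\lambda$, in any order, and $0\le k\le n$,
$$\Phi_k(\lambda)\le\sum_{i=1}^n\Big(\log_+\lambda_i+C\min\{\lambda_i,\lambda_i^{-1}\}^{1/4}\Big).\tag{14}$$
The cases $k=0$ and $k=n$ are immediate, since $\Phi_0=0$ and $\Phi_n=\sum\log\lambda_i$. For the others, use induction on $n$. Append an entry $u$ to $\lambda$, and let $T=T_k(\lambda)$. The matrix determinant lemma and (9) give
$$\Phi_k(\lambda,u)=\Phi_k(\lambda)+\mathbb E\log(1+u/T)=\Phi_{k-1}(\lambda)+\mathbb E\log(T+u).$$
Put $\zeta=\log T-\mathbb E\log T$. Use the first expression if $\mathbb E\log T\ge0$ and the second otherwise. In either case the added term is at most
$$\mathbb E\log(e^\zeta+u)=\mathbb E\log(1+ue^{-\zeta})=\log u+\mathbb E\log(1+e^\zeta/u).$$
Lemma 5.1 bounds $\mathbb Ee^{|\zeta|/4}$ by an absolute constant, and $\log(1+v)\le4v^{1/4}$. This proves (14).

**Step 2 (Summing over the spectrum).** Put $\lambda_{n+1}=0$. For $\lambda_{k+1}<t<\lambda_k$, applying (14) to $\lambda/t$ gives
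$$\Xi_k(\lambda)\le C\sum_i\min\{\lambda_i/t,\,t/\lambda_i\}^{1/4}.$$
Integrate against $xt^{x-1}\,dt$ over this interval and sum over $k$. For $0<x\le1/8$ we obtain
$$\sum_k(\lambda_k^x-\lambda_{k+1}^x)\,\Xi_k(\lambda)\le Cx\Big(\frac1{\frac14+x}+\frac1{\frac14-x}\Big)\sum_i\lambda_i^x\le12Cx\sum_i\lambda_i^x .\tag{15}$$

**Step 3 (Amortization).** By Cauchy–Binet, $\frac12\log\det(G_k^*\Sigma^{2t}G_k)$ is convex in $t$, with slope at most $\sum_{i\le k}\log\sigma_i$. By (2), $D_k(t)$ is therefore nonnegative and nonincreasing. With $s=\lfloor q/2\rfloor$, telescoping gives
$$(q-s)\,\mathbb ED_k(q)\le\sum_{t=s+1}^q\mathbb ED_k(t)=\tfrac12\big(\Xi_k(\sigma^{2s})-\Xi_k(\sigma^{2q})\big)\le\tfrac12\Xi_k(\sigma^{2s}).$$

**Step 4 (Assembly).** The bracket in (5) equals $2\sum_k\sigma_k^p\big(1-(\ell_k/\sigma_k)^{p/2}\big)$. If $s<4p$, then $q<12p$, and the trivial bound $2\sum\sigma_k^p$ proves (5).

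Otherwise, use $1-v\le-\log v$ and summation by parts to bound the bracket by
$$p\sum_k\sigma_k^p\log\frac{\sigma_k}{\ell_k}=p\sum_k(\sigma_k^p-\sigma_{k+1}^p)\,D_k(q),\qquad\sigma_{n+1}=0 .$$
Apply Step 3, and then (15) with $\lambda=\sigma^{2s}$ and $x=p/(2s)$. The expectation is at most $Cp^2\sum\sigma_k^p/(s(q-s))$, and $s(q-s)\ge q^2/6$.

For $p=2$, the second sum in (5) is the squared off-diagonal mass of $R_q$. This gives the Frobenius form. ∎

## E Complete Proof of Theorem 5.4

Write $S=\sum\sigma_k^p$ and $x_t=p/(2t)$.

**Step 1 (Complex lower bound).** Let $p<2q-2$. By (3),
$$T_k(\sigma^{2q})^{x_q}=(\ell_k^p)^{1/q}\big(T_k(\sigma^{2q-2})^{x_{q-1}}\big)^{1-1/q}.$$
Apply Hölder's inequality jointly over $k$ and the randomness, and then use (4):
$$m(x_q)S\le\Big(\mathbb E\sum_k\ell_k^p\Big)^{1/q}\big(m(x_{q-1})S\big)^{1-1/q}.$$
Hence $\kappa^{\mathbb C}_{p,q}\ge c_{p,q}$.

**Step 2 (Real lower bound).** The count $\#\{k:\tau_k>t\}=\#\{k:k-\frac12<d(t)\}$ lies between $\frac12\#\{i:\lambda_i>t\}$ and $2d(t)$. Integrating against $xt^{x-1}\,dt$ gives
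$$\tfrac12\sum_i\lambda_i^x\le\sum_k\tau_k^x\le2m(x)\sum_i\lambda_i^x\qquad(0<x<1).$$
For $p<2q-2$, the Hölder argument of Step 1 then yields
$$\sum_k\bar\ell_k^{\,p}\ge2^{-q}\big(2m(x_{q-1})\big)^{1-q}S .$$
By Theorem 5.2, $\ell_k\ge72^{-2}\bar\ell_k$ with probability at least $\frac12$. Hence $\kappa^{\mathbb R}_{p,q}>0$.

The remaining steps prove $\kappa^{\mathbb F}_{p,q}\le c_{p,q}$ over both fields. Steps 3–5 treat $p\le2q-2$. There we take $\sigma_i=i^{-1/p}$, so $S\sim\log n$, and we let $K$ be large.

**Step 3 (Middle indices: prediction).** Let $K\le k\le n/K$ and $x\in\{x_q,x_{q-1}\}\subset(0,1]$. The corresponding spectrum is $\lambda_i=i^{-1/x}$. Write $\tau=\tau_k(\lambda)$. Comparing $d$ with an integral gives
$$k+O(1)=\tau^{-x}\int_0^{n\tau^x}\frac{ds}{1+s^{1/x}} .$$
Also $n/K\ge d(\tau)\ge n/(1+(n\tau^x)^{1/x})$. So $n\tau^x\to\infty$ and $k\tau^x\to m(x)$ as $K\to\infty$, uniformly in $n$ and $k$, where $m(1)=\infty$. Consequently
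$$k\,\bar\ell_k^{\,p}=\frac{\big(k\,\tau_k(\sigma^{2q})^{x_q}\big)^q}{\big(k\,\tau_k(\sigma^{2q-2})^{x_{q-1}}\big)^{q-1}}\longrightarrow c_{p,q}.$$

**Step 4 (Middle indices: concentration).** Let $v(t)=-td'(t)=\sum_i\lambda_it/(\lambda_i+t)^2$. We check that $v(\tau)\ge c_xk$ for large $K$, with $c_x>0$ depending only on $x$.

Each index with $\lambda_i\le\tau$ contributes at least half as much to $v(\tau)$ as to $d(\tau)$. At most $\tau^{-x}$ indices have $\lambda_i>\tau$. If there are any, then $[\tau^{-x},2\tau^{-x}]\subset[1,n]$ contains at least $\tau^{-x}/2$ integers. Each of these contributes to $v(\tau)$ at least a positive constant depending only on $x$. This proves the bound.

Since $v(\tau e^u)\ge e^{-|u|}v(\tau)$, for every $\delta>0$ we have
$$|d(\tau e^{\pm\delta})-d(\tau)|\ge c_xK(1-e^{-\delta}).$$
By Lemma 4.1, the density of $\log(T_k/\tau)$ decays exponentially outside $[-\delta,\delta]$, at a rate that tends to infinity with $K$. Thus $\mathbb E e^{p|\log(T_k/\tau)|}\to1$ uniformly. Equation (3), Cauchy–Schwarz and Step 3 give
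$$\mathbb E\ell_k^p\le\frac{c_{p,q}+o_K(1)}k\qquad(K\le k\le n/K),$$
where $o_K(1)\to0$ as $K\to\infty$.

**Step 5 (End indices).** Indices $k<K$ contribute at most $K$ to $\sum\ell_k^p$. For the other end, put $k_0=\lfloor n/K\rfloor$ and $j=\lfloor k_0/2\rfloor$. Let $P$ be the orthogonal projector onto the range of $\Sigma^qG_{k_0}$.

For $k>k_0$, the relation $\Sigma V_{q-1}=V_qR_q$ gives $\ell_k\le\|(I-P)\Sigma\|_{\rm op}$. Split $G_{k_0}$ into its first $j$ rows $G'$ and its remaining rows $G''$. Then
$$\|(I-P)\Sigma\|_{\rm op}^q\le\|(I-P)\Sigma^q\|_{\rm op}\le\sigma_{j+1}^q\big(1+\|G''\|_{\rm op}\|G'^\dagger\|_{\rm op}\big).$$
The first inequality is Jensen's. The second is the deterministic range-finder bound of Halko et al. [2011, Theorem 9.1], valid whenever $G'$ has full row rank.

For fixed $K$, standard bounds on the extreme singular values of Gaussian matrices give $\|G''\|_{\rm op}=O(\sqrt n)$ and $\|G'^\dagger\|_{\rm op}=O(k_0^{-1/2})$ with probability tending to one. On that event, $\sum_{k>k_0}\ell_k^p$ is bounded independently of $n$. It is always at most $S$, so its expectation is $o(S)$.

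Letting $n\to\infty$ and then $K\to\infty$ proves $\kappa^{\mathbb F}_{p,q}\le c_{p,q}$ for $p\le2q-2$.

**Step 6 (Above the threshold).** Let $p>2q-2$, and choose $\gamma$ with $2q-2<\gamma<\min\{p,2q\}$. Take $\sigma=(1,\varepsilon,\dots,\varepsilon)$ with $n=\lceil\varepsilon^{-\gamma}\rceil$ and $\varepsilon\to0$. By (13), both $\ell_1$ and $\varepsilon/\ell_1$ tend to zero in probability.

The numbers $u_k=\ell_k/\varepsilon$ are at least $1$, and the determinant gives $\prod_{k>1}u_k=1/\ell_1$. Hence $\sum_{k>1}(u_k^p-1)\le\ell_1^{-p}$, and
$$\sum_k\ell_k^p\le\ell_1^p+n\varepsilon^p+(\varepsilon/\ell_1)^p\longrightarrow0$$
in probability. Since $\sum\ell_k^p\le S\to1$, the expectation also tends to zero. Thus $\kappa^{\mathbb F}_{p,q}=0$. ∎
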